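# From quadratic to linear variance: Expanding measurement designs for ordered quantum magnets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shot cost of a quantum energy estimate depends on which Pauli terms are measured together. Adding local bases to an optimized design was recently found to lower molecular variances by 18%–23%. We determine the largest gain available from such an expansion, up to constant factors, for two standard ground states on periodic hypercubic lattices: the spin-1/2 XY model in dimension $d\ge2$ and the Heisenberg antiferromagnet in $d\ge3$. For $n$ spins, the usual two or three global bases give a variance of order $n^2$ per shot, and no unbiased design with equally few product bases improves this order. One additional Pauli basis lowers the variance to $O(n)$. For estimators formed from Hamiltonian terms, even all $3^n$ Pauli bases cannot improve on this order. The construction applies to every Hamiltonian of bounded locality and degree. After depolarizing noise at a fixed rate, it is within a constant factor of the best design, including designs with entangling bases. For the Heisenberg ferromagnet at zero magnetization, we also obtain the exact leading constant of the optimum over Pauli bases and Hamiltonian terms.

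## I. Introduction

Energy estimation with local measurements usually begins by covering the Hamiltonian with a few qubit-wise commuting (QWC) groups, obtained by graph coloring [1] or sorted insertion (SI) [2]. Coefficient splitting then shares each term among the bases that measure it [3]. Zhao, Yao, Sun, and Li showed that this optimized estimator can guide the addition of further bases [4]. Their variance-guided measurement group construction (VGMC) reduced variance by 18%–23% on four molecules. Its search is greedy, and their analysis leaves open how much an expansion can gain and how many bases it needs.

Existing results address parts of this question. Rowland et al. constructed Hamiltonians on which overlapped grouping improves on SI by a factor proportional to the number of groups, and showed that this is maximal when covariances vanish [5]. Zahariev and Glezakou computed lower bounds over all Pauli bases for eight- and ten-qubit molecules [6]. For their two H$_4$ models, further bases can save at most 9.8% and 21.1%. Eckstein et al. proved gains for lattice eigenstates that grow with the size of jointly measured patches, using entangling basis changes [7]. Classical shadows retain local measurements but draw a new basis for each shot [8,9].

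We therefore ask how far expansion can improve a minimal design for a standard physical state. Ordered magnets give a sharp answer. Their symmetric ground states superpose all orientations of the order parameter [10]. A global basis reads a part of the energy that depends on this orientation, so its outcome fluctuates on the scale of the whole system.

For the XY model in $d\ge2$ and the Heisenberg antiferromagnet in $d\ge3$, we prove that these fluctuations force variance of order $n^2$ on every design with the minimum number of product bases. One further Pauli basis gains a factor of order $n$. We also prove that no collection of Pauli bases gains more than a further constant factor within the estimator family of Ref. [4]. Only two or three groups are present initially, so this gain lies beyond the zero-covariance limit of Ref. [5].

Section II defines the designs and models. Section III constructs the additional basis, and Section IV presents the matching bounds and an exactly solvable example. Section V discusses limitations. The appendices prove the lower bounds and solve the example.

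## II. Problem formulation

### A. Measurement groups and estimators

Let $H=\sum_{j=1}^{N_P}c_jP_j$ be a real combination of distinct nonidentity Pauli operators on $n$ qubits, measured in a fixed state $\rho$. Write $\operatorname{sd}(F)=\operatorname{Var}_\rho(F)^{1/2}$.

As in Ref. [4], a design assigns to each Pauli basis $\alpha$ a fragment $F_\alpha$, which is a real combination of the Hamiltonian terms measurable in that basis. Unbiasedness requires $\sum_\alpha F_\alpha=H$. With $M$ shots divided in fractions $a_\alpha$, the estimator variance is $\Psi/M$, where $\Psi=\sum_\alpha\operatorname{Var}(F_\alpha)/a_\alpha$. Optimizing fragments and fractions on a set $\mathcal G$ of bases gives the variance coefficient

$$
\Phi^\star_{\mathcal G}=\inf_{\sum_\alpha F_\alpha=H}\Big(\sum_\alpha\operatorname{sd}(F_\alpha)\Big)^2\ \ge\ \operatorname{Var}(H). \tag{1}
$$

Let $\Phi_0$ be its value on an initial cover by $L_0$ bases, $\Phi_1$ its least value after adding one Pauli basis, and $\Phi_{\rm all}$ its value on all $3^n$ Pauli bases.

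Some of our lower bounds cover larger families. A *product design* permits arbitrary single-qubit axes and arbitrary real functions of the outcomes, including ghost Pauli products [11]. A *general design* permits arbitrary Hermitian fragments. The inequality in Eq. (1) is the triangle inequality and holds for general designs.

### B. Spin models and ground states

On the torus $(\mathbb Z/\ell\mathbb Z)^d$, with $\ell$ even and $n=\ell^d$, consider

$$
H=\sum_{\text{edges }ij}\big(X_iX_j+Y_iY_j+\Delta Z_iZ_j\big). \tag{2}
$$

The XY model has $\Delta=0$ and the Heisenberg antiferromagnet has $\Delta=1$. The initial cover consists of the $L_0=2+\Delta$ global bases. It has minimum size, and SI returns it when the terms are listed by Pauli type.

Throughout, $\kappa$ and $C$ denote positive constants independent of $\ell$ and of the design. They may change between occurrences, and $\ell$ is taken sufficiently large. Let $\epsilon_i=\pm1$ be the sublattice sign. We use three published facts.

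1. The ground state $\psi$ is unique and satisfies $\sum_iZ_i\psi=0$ [12]. It therefore has all symmetries of $H$.

2. For lattice momenta $k\in(-\pi,\pi]^d$, put $S(k)=n^{-1}\|\sum_ie^{\mathrm ik\cdot i}\epsilon_iX_i\psi\|^2$. The infrared bound [13; 14, Lemma 4.4] is
$$
S(k)\le C/|k|\qquad(k\ne0). \tag{3}
$$

3. The XY model in $d\ge2$ and the Heisenberg model in $d\ge3$ have long-range order [13; 14, Sec. 3]. That is, for some $m>0$ independent of $\ell$,
$$
S(0)\ge mn. \tag{4}
$$

Our results also hold for the square-lattice Heisenberg model if Eq. (4) is assumed there.

## III. Construction of one additional basis

This section applies to any Hamiltonian, state, and initial cover. Suppose that each term acts on at most $w$ qubits and overlaps at most $D$ terms, including itself. SI then gives $L_0\le D$.

### A. Coefficient assignment and shot allocation

Draw one basis $b$ uniformly from $\{X,Y,Z\}^n$. Let $\xi_j=3^{|\operatorname{supp}P_j|}$ if $b$ measures $P_j$, and $\xi_j=0$ otherwise. Assign every term to one initial basis that measures it, giving a partition $J_1,\dots,J_{L_0}$ of the terms. Define

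$$
F_b=\sum_jc_j\xi_jP_j,\qquad R_\alpha=\sum_{j\in J_\alpha}c_j(1-\xi_j)P_j. \tag{5}
$$

These fragments sum to $H$ for every $b$, so the same basis can be kept for all shots without bias. The first fragment is the classical-shadow estimator for basis $b$ [8,9]. The initial bases measure its error, as in the difference estimators of survey sampling [15].

We have $\mathbb E\xi_j=1$. The covariance of $\xi_i$ and $\xi_j$ vanishes for terms with disjoint supports and has magnitude at most $3^w$ otherwise. Hence

$$
\Lambda:=\sum_{i,j}|c_ic_j\operatorname{Cov}(\xi_i,\xi_j)|\le3^wD\|c\|_2^2.
$$

Put $\Gamma_{ij}=\operatorname{Re}\langle P_iP_j\rangle-\langle P_i\rangle\langle P_j\rangle$, so that $|\Gamma_{ij}|\le1$. The second-moment calculation of Ref. [9] gives

$$
\begin{aligned}
\mathbb E\operatorname{Var}(F_b)&=\operatorname{Var}(H)+\sum_{i,j}c_ic_j\Gamma_{ij}\operatorname{Cov}(\xi_i,\xi_j)\le\operatorname{Var}(H)+\Lambda,\\
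\mathbb E\sum_\alpha\operatorname{Var}(R_\alpha)&=\sum_\alpha\sum_{i,j\in J_\alpha}c_ic_j\Gamma_{ij}\operatorname{Cov}(\xi_i,\xi_j)\le\Lambda.
\end{aligned}
$$

Give half of the shots to $b$ and divide the rest equally among the initial bases. The resulting objective $\Psi_b$ satisfies

$$
\Phi_1\le\mathbb E\Psi_b\le2\operatorname{Var}(H)+2(L_0+1)3^wD\|c\|_2^2. \tag{6}
$$

Long-range correlations enter this bound only through $\operatorname{Var}(H)$, which vanishes in an eigenstate.

### B. Basis selection and computational cost

A random basis needs no covariance information. For any fixed state, it meets the bound in Eq. (6) within a factor $1/\eta$ with probability at least $1-\eta$.

Known covariances allow deterministic selection by conditional expectations, a method also used to derandomize shadows [16]. The objective $\Psi_b$ is quadratic in $\xi$ and involves only covariances of QWC pairs. Visit the qubits in order, each time fixing the axis that minimizes the conditional expectation of $\Psi_b$. This expectation never increases, so the final basis satisfies $\Psi_b\le\mathbb E\Psi_b$. There are $3n$ evaluations, each costing $O(wN_P^2)$ operations.

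### C. Assessing optimality under noise

Suppose that each qubit of an arbitrary state is independently replaced by $I/2$ with probability $p>0$. Appendix A shows that the resulting state obeys

$$
\operatorname{Var}(H)\ge p^{wD}\|c\|_2^2. \tag{7}
$$

Equation (6) is then at most $2[1+(L_0+1)3^wDp^{-wD}]\operatorname{Var}(H)$. For fixed $w$, $D$, and $p$, SI together with one constructed basis is therefore within a constant factor of every general design. Since $\Phi_0\le\|c\|_1^2\le N_P\|c\|_2^2$, no expansion gains more than a factor $p^{-wD}N_P$ on these states.

## IV. Expansion for ordered magnets

### A. Variance before and after expansion

For the ground state of Eq. (2), with $d\ge2$ and the long-range order in Eq. (4), our main result is

$$
\boxed{\ \Phi_0=\Theta(n^2),\qquad\Phi_1=\Theta(n),\qquad\Phi_{\rm all}=\Theta(n).\ } \tag{8}
$$

The upper bounds follow from $\Phi_0\le\|c\|_1^2$ and Eq. (6). Theorem 1 in Appendix C proves that every product design with at most $L_0$ bases has variance coefficient $\Omega(n^2)$. Theorem 2 in Appendix D proves $\Phi_{\rm all}=\Omega(n)$.

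The fewest product bases that achieve subquadratic variance are thus exactly three for the XY model and four for the Heisenberg model. With one basis fewer, the single-shot error in the energy per site stays bounded away from zero as the system grows.

The gain comes entirely from covariances. Any Pauli basis measures at most one term per edge. If all covariance blocks were identity matrices, a fragment with coefficients $x_e$ would have standard deviation at least $|\sum_ex_e|/\sqrt{dn}$. The global bases attain this bound and would be exactly optimal.

The separation survives depolarizing noise at any fixed rate $0<p<1$. Noise multiplies the covariance of two disjoint edge terms by $(1-p)^4$. For $F=H$ and for each global fragment, the noisy variance is therefore $(1-p)^4\operatorname{Var}_\psi(F)+O(n)$. Thus $\Phi_0=\Theta(n^2)$ and $\Phi_1=O(n)$ still hold, while Eq. (7) bounds every general design below by $\Omega(n)$.

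### B. An exactly solvable example

Consider the ferromagnet $H=-\sum_{ij}(X_iX_j+Y_iY_j+Z_iZ_j)$ on the same torus, for any $d\ge1$. Its ground state in the sector $\sum_iZ_i=0$ is the uniform superposition of all configurations in that sector. Appendix E proves

$$
\Phi_0=(1+o(1))\frac{d^2n^2}{2},\qquad
\Phi_{\rm all}=(1+o(1))\Big(1+\sqrt{2d+\tfrac32}\Big)^2dn. \tag{9}
$$

Two additional bases attain the second expression. One measures $X$ on half of the torus and $Y$ on the other half, and the second exchanges these axes. On the square lattice, the optimal gain is asymptotic to $n/11.2$, with the constant rounded.

The effect is already visible in small systems. On a ring, the explicit design in Appendix E lowers the variance coefficient from 328 to 190 at $n=16$, and from 7026 to 961 at $n=100$.

## V. Conclusion

We have determined, up to constants, the gain from expanding the minimal Pauli design for ordered XY and Heisenberg ground states. It is proportional to the number of spins, and one additional basis achieves this order.

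Several restrictions remain. The lower-bound constants behind Eq. (8) are very small and do not predict a crossover size. In the noiseless ground state, the linear lower bound concerns Pauli bases and Hamiltonian terms. Some restriction is needed there, since measuring $H$ directly has zero variance. The constant-factor guarantee requires bounded locality and degree, so it does not cover general molecular Hamiltonians. Finally, we do not show that the greedy search of VGMC finds a suitable basis. Adding the basis of Section III to its initial set supplies the guarantee in Eq. (6), which exact reoptimization and later additions preserve.

## Appendix A: Variance under depolarizing noise

**Proposition 1.** *Under the assumptions of Section III C, Eq. (7) holds.*

*Proof.* Let $E$ be the random set of replaced qubits and $\rho_E$ the corresponding state. Concavity gives $\operatorname{Var}_\rho(H)\ge\mathbb E\operatorname{Var}_{\rho_E}(H)$. Expand $H=\sum_QQ\otimes H_Q$ over Pauli strings $Q$ on $E$. These qubits are maximally mixed and independent of the rest, so

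$$
\operatorname{Var}_{\rho_E}(H)=\sum_Q\langle H_Q^2\rangle-\langle H_I\rangle^2\ge\sum_{Q\ne I}\langle H_Q^2\rangle.
$$

With probability at least $p^{wD}$, the set $E$ contains the supports of all terms overlapping $P_j$. In that event $H_{P_j}=c_jI$, which contributes $c_j^2$. Summing over $j$ proves the claim. ∎

## Appendix B: Local rearrangements of a positive ground state

The lower bounds require that a local rearrangement cannot make a positive expectation arbitrarily small. The proof uses a discrete form of the convexity inequality for gradients [17].

**Proposition 2.** *Let $K=V-J\sum_e\tau_e$, where $V$ is real and diagonal, $J\ge1$, and each $\tau_e$ is an involutive permutation of the basis. Suppose $\|\tau_eK\tau_e-K\|\le C_0$ with $C_0\ge1$. Take expectations in a normalized ground state $\phi$ with nonnegative entries. For every entrywise nonnegative matrix $T$ with $\|T\|\le1$ and every diagonal projector $\Pi$,*

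$$
\langle\tau_eT\tau_e\rangle\ge\frac{\langle T\rangle^5}{2^{15}C_0^2},\qquad
\langle\Pi\tau_e\rangle\ge\frac{\langle\Pi\rangle^2}{32C_0}. \tag{B1}
$$

*Proof.* Shift $K$ so that its ground energy is zero. For $0<\delta\le1/4$, let $\mathcal B=\{s:\phi(\tau_es)\le\delta\phi(s)\}$. Put $\eta=4\delta$ and $\chi=\tau_e\phi$, and define $\varphi=(\phi^2+\eta^2\chi^2)^{1/2}$ entrywise. By Cauchy–Schwarz, for every $f$ and $s$,

$$
r_f(s):=\varphi(s)\varphi(\tau_fs)-\phi(s)\phi(\tau_fs)-\eta^2\chi(s)\chi(\tau_fs)\ge0.
$$

For $s\in\mathcal B$, use $\varphi(s)\ge\phi(s)$ and $\varphi(\tau_es)\ge\eta\phi(s)$ to obtain $r_e(s)\ge(\eta-2\delta)\phi(s)^2=2\delta\phi(s)^2$. Since $\langle\chi,K\chi\rangle\le C_0$,

$$
0\le\langle\varphi,K\varphi\rangle=\eta^2\langle\chi,K\chi\rangle-J\sum_{f,s}r_f(s)\le16\delta^2C_0-2\delta\sum_{s\in\mathcal B}\phi(s)^2.
$$

Let $\phi'$ be $\phi$ with its entries on $\mathcal B$ set to zero. Then $\|\phi-\phi'\|^2\le8C_0\delta$, and $\tau_e\phi\ge\delta\phi'$ entrywise. Consequently,

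$$
\langle\tau_eT\tau_e\rangle\ge\delta^2\big(\langle T\rangle-2\sqrt{8C_0\delta}\big),\qquad
\langle\Pi\tau_e\rangle\ge\delta\big(\langle\Pi\rangle-8C_0\delta\big).
$$

Choose $\delta=\langle T\rangle^2/(128C_0)$ and $\delta=\langle\Pi\rangle/(16C_0)$, respectively. The cases of zero expectation are immediate. ∎

To apply the proposition, conjugate Eq. (2) by $U=\prod_{\epsilon_i=-1}Z_i$. This reverses the signs of the $XX$ and $YY$ terms. We use two representations of $UHU$.

- In the *swap representation*, the $Z_i$ are diagonal, $\tau_{ij}$ swaps two neighboring spins, and $J=2$.
- In the *flip representation* of the XY model, the $X_i$ are diagonal, $\tau_{ij}=Y_iY_j$ flips two neighboring spins, and $J=1$.

In both, $C_0$ depends only on $d$. The off-diagonal entries are nonpositive, so the unique ground state $\phi=U\psi$ is nonnegative up to a phase.

**Proposition 3.** *Fix the size of a box $B$. In the flip representation of the XY model and the swap representation of the Heisenberg model, the projector $\Pi_u$ onto any spin pattern $u$ on $B$ satisfies $\langle\Pi_u\rangle\ge\kappa$ and $\langle\Pi_u\tau_e\rangle\ge\kappa$.*

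*Proof.* It suffices to find a pattern of probability at least $\kappa$, on a box $B'\supset B$ of fixed size, that boundedly many moves $\tau_e$ turn into an extension of $u$. Both claims then follow from Eq. (B1).

For the XY model, take $B'$ strictly larger than $B$ and use its most probable pattern. Edge flips within $B'$ reach every pattern of the same parity, including an extension of $u$.

For the Heisenberg model, comparison with the Néel product state and symmetry give $\langle Z_iZ_j\rangle\le-1/3$ on each edge. Each edge is thus antiparallel with probability at least $2/3$. Choose $B'$ to contain $3|B|$ disjoint edges. With probability at least $1/2$, at least $|B|$ of them are antiparallel. Some pattern of probability at least $2^{-|B'|-1}$ therefore has at least $|B|$ spins of each sign, and swaps turn it into an extension of $u$. ∎

## Appendix C: Designs with the minimum number of bases

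Write $\sigma_i^\pm=(X_i\pm\mathrm iY_i)/2$ and $A=\sum_{\text{edges }ij}\sigma_i^-\sigma_j^-$. The state $\psi$ has definite magnetization. Therefore, if $F^-$ is the part of a Hermitian operator $F$ that lowers the number of up spins by two,

$$
\operatorname{Var}(F)\ge\|F^-\psi\|^2+\|(F^-)^\dagger\psi\|^2. \tag{C1}
$$

**Proposition 4.** *For Eq. (2) with $d\ge2$, Eq. (4) implies $\|A\psi\|\ge\kappa n$.*

*Proof.* Work in the swap representation, noting that $UAU=-A$. We first find order in pairs at a bounded separation and then move the pairs together.

Let $\bar\sigma=n^{-1}\sum_i\sigma_i^-$. Zero magnetization and Eq. (4) give $\langle\bar\sigma^\dagger\bar\sigma\rangle=S(0)/(2n)\ge m/2$. Since $\|[\bar\sigma^\dagger,\bar\sigma]\|\le1/n$ and $\|\bar\sigma\|\le1$,

$$
\|\bar\sigma^2\phi\|^2\ge\langle(\bar\sigma^\dagger\bar\sigma)^2\rangle-1/n\ge m^2/4-1/n.
$$

Let $\bar\sigma_i$ be the average of $\sigma_j^-$ over the box $i+\{0,\dots,R-1\}^d$. The Fourier multiplier $W_R$ of this average obeys $|W_R(k)|\le\min\{1,\pi/(R|k|_\infty)\}$. Adding the adjoint to $\bar\sigma_i-\bar\sigma$ gives the corresponding difference of $X$ averages, and the two parts map $\phi$ to orthogonal sectors. Equation (3) therefore gives

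$$
\|(\bar\sigma_i-\bar\sigma)\phi\|^2\le\frac1n\sum_{k\ne0}|W_R(k)|^2S(k)\le\frac{C}{n\sqrt R}\sum_{k\ne0}|k|^{-3/2}\le\frac C{\sqrt R},
$$

where the last step uses $d\ge2$. All lowering operators commute, so $\|(\bar\sigma_i^2-\bar\sigma^2)\phi\|\le2\|(\bar\sigma_i-\bar\sigma)\phi\|$. For a sufficiently large fixed $R$, it follows that $\|n^{-1}\sum_i\bar\sigma_i^2\phi\|\ge m/4$.

Define $B_r=\sum_i\sigma_i^-\sigma_{i+r}^-$ and

$$
t(r)=\frac{\|B_r\phi\|^2}{n^2}=\frac1{n^2}\sum_{i,j}\langle\sigma_j^+\sigma_{j+r}^+\sigma_i^-\sigma_{i+r}^-\rangle.
$$

The operator $n^{-1}\sum_i\bar\sigma_i^2$ is a convex combination of the $B_r/n$ with $|r|_\infty<R$, and $B_0=0$. Hence $t(r)\ge m^2/16$ for some such $r\ne0$.

Let $r'\ne0$ be a lattice neighbor of $r$. The sets $\{i,i+r,i+r'\}$ and $\{j,j+r,j+r'\}$ are disjoint for all but at most $9n$ pairs $(i,j)$. For each such disjoint pair, two swaps turn the summand for $r$ into the summand for $r'$. Every summand lies in $[0,1]$. Applying Eq. (B1) twice, followed by Jensen's inequality, yields

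$$
t(r')\ge\kappa\,t(r)^{25}-9/n.
$$

At most $dR$ steps lead to a unit vector $r$, which consequently has $t(r)\ge\kappa$ for large $n$. For this vector, $A\phi\ge B_r\phi\ge0$ entrywise. ∎

**Theorem 1.** *For the ground state of Eq. (2), with $d\ge2$ and Eq. (4), every product design with at most $L_0=2+\Delta$ bases has variance coefficient at least $\kappa n^2$.*

*Proof.* Let basis $\alpha$ measure the axis $u_{i\alpha}\in\mathbb R^3$ at site $i$. Expand each fragment in products of the measured spin components. Comparing the terms supported exactly on an edge $ij$ gives

$$
\operatorname{diag}(1,1,\Delta)=\sum_\alpha T_{\alpha,ij},\qquad T_{\alpha,ij}=x_{\alpha,ij}\,u_{i\alpha}u_{j\alpha}^T.
$$

The left side has rank $L_0$. There must therefore be exactly $L_0$ bases, and at each site their axes form a basis of its range. For any nonempty set of sites, the $L_0$ products of measured components on that set are then linearly independent. No cancellation between fragments is possible, so each fragment contains only edge terms and a constant.

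The vectors $x_{\alpha,ij}u_{j\alpha}$ form the basis dual to the $u_{i\alpha}$. Thus $T_{\alpha,ij}$ has trace one and is determined by the axes at $i$ alone. By transposition, it is also determined by the axes at $j$ alone. Orient all edges from one sublattice to the other. Connectedness shows that $T_{\alpha,ij}$ is the same matrix $uv^T$ on every edge, with $u\cdot v=1$.

For the XY model, $u$ and $v$ lie in the $xy$ plane. For the Heisenberg model, a global rotation brings them into this plane without changing the variance. Then $F_\alpha^-=(u_x+\mathrm iu_y)(v_x+\mathrm iv_y)A$, and the prefactor has modulus $|u||v|\ge1$. Equation (C1) and Proposition 4 give $\operatorname{sd}(F_\alpha)\ge\kappa n$. ∎

## Appendix D: Designs on all Pauli bases

A fragment in a Pauli basis $b$ has the form $F=\sum_ex_eP_e$. The sum runs over measurable edges $e=ij$, which have $b_i=b_j$, and $P_e$ is the corresponding term. Set $x_e=0$ on other edges and write $\theta_i=\sum_{e\ni i}x_e$.

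**Theorem 2.** *For the ground state of Eq. (2), with $d\ge2$ and Eq. (4), every such fragment satisfies*

$$
\operatorname{sd}(F)\ge\kappa\,n^{-1/2}\Big|\sum_ex_e\Big|. \tag{D1}
$$

*Consequently, $\Phi_{\rm all}\ge\kappa n$.*

The coefficients of all fragments in a design sum to $L_0dn$, so the second statement follows from the first and Eq. (1). We prove Eq. (D1) separately for the two models. The proofs also show that all group covariance blocks are positive definite, as assumed in Ref. [4].

### 1. XY model

Let $E_0$ be the ground energy and put $\mu_r(F)=\langle F\psi,(H-E_0)^rF\psi\rangle$. Hölder's inequality for the spectral measure of $(F-\langle F\rangle)\psi$ gives

$$
\mu_1(F)^3\le\operatorname{Var}(F)^2\,\mu_3(F). \tag{D2}
$$

We have $\mu_1(F)=\frac12\langle[F,[H,F]]\rangle$ and $\mu_3(F)=\mu_1(\mathrm i[H,F])$. The latter is a quadratic form in $x$ with bounded entries, which vanish for edges beyond a fixed distance. Hence $\mu_3(F)\le C\|x\|_2^2$.

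Split $F=F_X+F_Y$ and $H=H_X+H_Y$ by Pauli type. The operators $F_X$ and $F_Y$ have disjoint supports. Thus $F_Y$ commutes with $[H,F_X]=[H_Y,F_X]$, and likewise with $X$ and $Y$ exchanged. It follows that $\mu_1(F)=\mu_1(F_X)+\mu_1(F_Y)$.

In the flip representation, $F_X$ is, up to sign, the diagonal function $g(s)=\sum_fx_fs_f$. Here $f$ runs over its edges and $s_f$ is the product of the two spins on $f$. Therefore

$$
\mu_1(F_X)=\frac12\sum_e\sum_s\phi(s)\phi(\tau_es)\big(g(s)-g(\tau_es)\big)^2.
$$

The difference equals $2\sum_{f:|f\cap e|=1}x_fs_f$ and depends only on the pattern $u$ in a fixed box around $e$. Each pattern has total weight $\langle\Pi_u\tau_e\rangle\ge\kappa$ by Proposition 3. The functions $s_f$ are orthogonal when summed over patterns, so edge $e$ contributes at least $\kappa\sum_{f:|f\cap e|=1}x_f^2$.

Sum over $e$ and use rotational symmetry for $F_Y$. This gives $\mu_1(F)\ge\kappa\|x\|_2^2$. Equation (D2) now yields $\operatorname{Var}(F)\ge\kappa\|x\|_2^2$, and Cauchy–Schwarz proves Eq. (D1).

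### 2. Heisenberg model

We first show that

$$
\operatorname{sd}(F)\ge\kappa\|x\|_\infty. \tag{D3}
$$

Choose an edge $ij$ with $|x_{ij}|=\|x\|_\infty>0$. By rotational symmetry, assume $b_i=b_j=Z$. Let $l\ne j$ be another neighbor of $i$. Let $N$ contain the sites outside $\{i,l\}$ that are adjacent to $i$ or $l$ and are measured in $Z$.

For a pattern $u$ of $Z$ eigenvalues on $N$, set $O=\sigma_i^+O_l\Pi_u$. Here $O_l$ is $X_l$, $Y_l$, or $\sigma_l^-$ according as $b_l$ is $X$, $Y$, or $Z$. Direct calculation gives

$$
[F,O]=2\Big(\sum_{q\in N,\ q\sim i}x_{iq}u_q-\sum_{q\in N,\ q\sim l}x_{lq}u_q\Big)O,
$$

where the second sum vanishes unless $b_l=Z$. The sites $i$ and $l$ have no common neighbor, so $u$ can be chosen to make the bracket at least $\|x\|_\infty$.

Conservation of magnetization gives $|\langle O\rangle|=|\langle\sigma_i^+\sigma_l^-\Pi_u\rangle|$. This operator is the swap $\tau_{il}$ times a local pattern projector, so Proposition 3 gives $|\langle O\rangle|\ge\kappa$. Since $|\langle[F,O]\rangle|\le2\operatorname{sd}(F)$, Eq. (D3) follows.

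We next use an uncertainty relation involving the order parameter, in the spirit of Ref. [18]. The lowering part of $F$ is $F^-=\sum_{ij}y_{ij}\sigma_i^-\sigma_j^-$, where $y_e=x_e$, $-x_e$, or $0$ on edges measured in $X$, $Y$, or $Z$, respectively. Put

$$
F^+=(F^-)^\dagger,\qquad v_i=\sum_{e\ni i}y_e,\qquad T=A/n,\qquad Z_h=\sum_ih_iZ_i,
$$

with $h$ real. By lattice symmetry and Proposition 4, every edge has the same value

$$
\nu:=\langle\sigma_i^+\sigma_j^+T\rangle=\frac{\|A\psi\|^2}{dn^2}\ge\kappa.
$$

It follows that

$$
2\nu\,h\cdot v=\langle[Z_h,F^+]T\rangle
=\langle Z_hTF^+\rangle+\langle Z_h[F^+,T]\rangle-\langle F^+TZ_h\rangle-\langle F^+[Z_h,T]\rangle.
$$

Counting overlapping terms gives $\|T\|\le d$, $\|[F^+,T]\|\le C\|x\|_\infty$, and $\|[Z_h,T]\|\le C\|h\|_2$. Equation (C1) gives $\|F^\pm\psi\|\le\operatorname{sd}(F)$. Applying Cauchy–Schwarz to the four terms and using Eq. (D3), we obtain

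$$
|h\cdot v|\le C\operatorname{sd}(F)\big(\|Z_h\psi\|+\|h\|_2\big). \tag{D4}
$$

Choose $h_i=\sum_{j\sim i}(v_i+v_j)$. Then $h\cdot v=\mathcal E:=\sum_{ij}(v_i+v_j)^2$. Moreover, $\epsilon h$ is the lattice Laplacian of $\epsilon v$, with multiplier $\lambda(k)=2\sum_{a=1}^d(1-\cos k_a)\le|k|^2$. Rotational symmetry makes Eq. (3) valid for $Z$ as well as $X$. With the unitary Fourier transform,

$$
\|Z_h\psi\|^2+\|h\|_2^2=\sum_{k\ne0}\big(S(k)+1\big)\lambda(k)^2|\widehat{\epsilon v}(k)|^2\le C\sum_k\lambda(k)|\widehat{\epsilon v}(k)|^2=C\mathcal E.
$$

Equation (D4) therefore gives $\operatorname{Var}(F)\ge\kappa\mathcal E$.

Here $v_i=\theta_i$, $-\theta_i$, or $0$ according as $b_i=X$, $Y$, or $Z$. The same bound holds after cyclic permutations of the axes, and we add the three bounds. An edge with $b_i=b_j$ contributes $2(\theta_i+\theta_j)^2$. An edge with $b_i\ne b_j$ contributes at least $\theta_i^2+\theta_j^2\ge(\theta_i+\theta_j)^2/2$. Thus

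$$
\operatorname{Var}(F)\ge\kappa\sum_{ij}(\theta_i+\theta_j)^2\ge\frac{\kappa}{dn}\Big(4d\sum_ex_e\Big)^2,
$$

which proves Eq. (D1). ∎

## Appendix E: The ferromagnet

**Theorem 3.** *For the state in Section IV B and fixed $d\ge1$, Eq. (9) holds as $\ell\to\infty$. Two additional bases attain its second expression.*

*Proof.* Reverse the overall sign of $H$, which does not affect variances. On distinct sites, counting configurations gives

$$
\begin{gathered}
g_2=\langle XX\rangle=\frac n{2(n-1)},\qquad
g_4=\langle\sigma^+\sigma^+\sigma^-\sigma^-\rangle=\frac{n(n-2)}{16(n-1)(n-3)},\\
z_2=\langle ZZ\rangle=-\frac1{n-1},\qquad
z_4=\langle ZZZZ\rangle=\frac3{(n-1)(n-3)}.
\end{gathered}
$$

Also $\langle XXXX\rangle=6g_4$, $\langle XXYY\rangle=2g_4$, and $\langle XXZZ\rangle=-g_2/(n-3)$. These values are unchanged when $X$ and $Y$ are exchanged.

Use the notation of Appendix D. Let $t_X,t_Y,t_Z$ be the sums of the coefficients of each type, and put $t=t_X+t_Y$. Let $\sum'$ run over sites or edges measured in $X$ or $Y$, and $\sum''$ over those measured in $Z$. Separating equal, adjacent, and disjoint edges gives the exact formula

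$$
\begin{aligned}
\operatorname{Var}(F)={}&2g_4(t_X-t_Y)^2+(4g_4-g_2^2)t^2+(z_4-z_2^2)t_Z^2-\frac{4g_2\,t\,t_Z}{(n-1)(n-3)}\\
&+(g_2-6g_4)\sum\nolimits'\theta_i^2+(1-2g_2+6g_4)\sum\nolimits'x_e^2\\
&+(z_2-z_4)\sum\nolimits''\theta_i^2+(1-2z_2+z_4)\sum\nolimits''x_e^2.
\end{aligned} \tag{E1}
$$

The coefficients of $t^2$, $t_Z^2$, and $t\,t_Z$ are $O(n^{-2})$, while $\|x\|_1^2\le dn\|x\|_2^2$. Uniformly over bases and coefficients, we therefore have $\operatorname{Var}(F)=(1+O(1/n))\mathcal Q(x)$, where

$$
\mathcal Q(x)=\frac18(t_X-t_Y)^2+\frac18\sum\nolimits'\theta_i^2+\frac38\sum\nolimits'x_e^2+\sum\nolimits''x_e^2.
$$

The global $X$ and $Y$ fragments each have $\mathcal Q=d^2n^2/8+O(n)$, and the global $Z$ fragment has $\mathcal Q=dn$. This proves the formula for $\Phi_0$.

For the lower bound, let $n'$ sites be measured in $X$ or $Y$ and $n''=n-n'$ in $Z$. These sets contain at most $dn'$ and $dn''$ edges, and $\sum'\theta_i=2t$. Put $\gamma^2=\frac12+\frac3{8d}$. Omitting terms for empty sets, Cauchy–Schwarz gives

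$$
\mathcal Q(x)\ge\frac{\gamma^2t^2}{n'}+\frac{t_Z^2}{dn''}\ge\frac1n\Big(\gamma|t|+\frac{|t_Z|}{\sqrt d}\Big)^2.
$$

Across the fragments of any design, $t$ sums to $2dn$ and $t_Z$ sums to $dn$. Hence

$$
\sum_\alpha\sqrt{\mathcal Q(x_\alpha)}\ge2\gamma d\sqrt n+\sqrt{dn}=\Big(1+\sqrt{2d+\tfrac32}\Big)\sqrt{dn}.
$$

For the upper bound, divide the torus into equal slabs, cutting $2n/\ell$ edges. In the two mixed bases of Section IV B, give every measurable term the coefficient $\beta=dn/(dn-2n/\ell)=1+O(1/\ell)$. Each of these fragments has $t_X=t_Y$ and $\mathcal Q\le\beta^2\gamma^2d^2n$.

The global $X$ and $Y$ bases measure the remainders, with coefficient $1$ on cut edges and $1-\beta$ elsewhere. These coefficients sum to zero, so each remainder has $\mathcal Q=O(n/\ell)$. The global $Z$ fragment is unchanged. The five standard deviations therefore sum to $(1+O(\ell^{-1/2}))(2\gamma d\sqrt n+\sqrt{dn})$, matching the lower bound. ∎

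The finite-size values in Section IV B are Eq. (E1) evaluated on the initial fragments and on these five fragments.
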